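\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}

\title{The Spectrum of Two-Layer ReLU Networks\\ from Two Integrals on the Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short derivation of the eigenvalues that determine how fast a wide two-layer ReLU network learns each frequency on a sphere. Basri, Jacobs, Kasten and Kritchman computed these eigenvalues and found that the odd frequencies above one are lost unless the network has a bias. Their proof and its shorter successors rest on identities for Gegenbauer polynomials. Ours uses no orthogonal polynomials. We apply the kernel to the single harmonic $(x_1+ix_2)^k$, differentiate once with respect to a weight, and are left with two elementary integrals over a half circle. The argument covers every dimension, with and without bias, and gives closed forms from which the null space and the convergence rate can be read off.
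\end{abstract}

\section{Introduction}

Neural networks trained by gradient descent tend to fit the slowly varying part of a target before its fine detail. Basri, Jacobs, Kasten and Kritchman \cite{basri} made this quantitative for wide two-layer ReLU networks with data uniform on the sphere $\Sp^d\subset\R^{d+1}$. Training is then modeled by convolution with a kernel, $K^\infty$ without bias and $\bar K^\infty$ with bias. Their main result determines the spectra of these kernels. The spherical harmonics are eigenfunctions, and the eigenvalues are given explicitly for $d=1$ and for even $d$. Those of $K^\infty$ vanish at the odd frequencies $k\ge3$, and bias restores these frequencies. On the circle, the resulting learning time grows as $k^2$.

We prove this result for every $d\ge1$ (Theorem~\ref{thm:main}). All harmonics of one frequency share an eigenvalue, so we are free to choose the harmonic on which to compute it. The earlier proofs use the zonal harmonic, which is a Gegenbauer polynomial. We use $(x_1+ix_2)^k$, which has two advantages. Its derivative is a multiple of the preceding power, so the product rule expresses the eigenvalues of the kernel through those of a single unit. It also depends on only two coordinates, so the eigenvalues of a single unit are Fourier coefficients on the circle, multiplied by a radial moment.

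The answer comes out in factored form. Its zeros, its positivity elsewhere and its decay as $k^{-(d+1)}$ are then immediate.

\section{Prior Work}

The linear model of training comes from \cite{du,arora}, and \cite{xie} studied its kernel through spherical harmonics. For $d\ge2$, \cite{basri} split the kernel with bias into four pieces, expand Rodrigues' formula for the Gegenbauer polynomial into monomials, and integrate term by term. This gives alternating binomial sums for even $d$. The vanishing at odd frequencies needs a separate proof, and the decay rate for $d\ge2$ is estimated numerically.

The simplest earlier proof we know, and the closest to ours, is that of Bietti and Mairal \cite[Proposition~5]{bm}. It starts from the coefficients of the step function and the ReLU, which Bach \cite[Appendix~D]{bach} obtains from Rodrigues' formula and integration by parts. Squaring them gives the eigenvalues of the arc-cosine kernels of \cite{cho}. The remaining factor $\x^T\y$ in the kernel is handled by the three-term recurrence for Gegenbauer polynomials, as in \cite{ghorbani}. This route is followed in \cite{cao} and, recently, in \cite{jin}. We keep its squaring step for the bias term and replace the other two steps. Explicit eigenvalues are also computed with orthogonal polynomials in \cite{park}. Decay rates for wider classes of kernels follow from endpoint expansions \cite{bb,hs} or power series \cite{murray}, with considerably more analysis.

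Our tools are classical. Evaluating a rotation-invariant operator on the highest weight vector $(x_1+ix_2)^k$ is a standard device of representation theory, and Sherman \cite{sherman} based a Fourier analysis of the sphere on such powers. Differentiating a ReLU integral to obtain an integral over a hemisphere is familiar from the support functions of zonoids; see \cite{schneider} for that theory. Our contribution is the derivation that results from combining the two. The eigenvalues and their decay can also be obtained from \cite{bach,bm}, and we do not claim them as new.

\section{Background}

\subsection{The Linear Model and Its Kernels}

Fix $d\ge1$. An integral written without a domain is over $\Sp^d$, with respect to the uniform \emph{probability} measure. Let $\sigma(t)=\max(t,0)$, and let $\chi$ be the indicator of $t>0$. The bias-free network is
\begin{equation}\label{eq:net}
f(\x)=\frac1{\sqrt m}\sum_{r=1}^m v_r\,\sigma(\w_r^T\x),\qquad \x\in\Sp^d,
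\end{equation}
where the signs $v_r$ are fixed and the weights $\w_r$ are trained from an isotropic Gaussian initialization. A random unit is active at both $\x$ and $\y$ with probability
\begin{equation}\label{eq:B}
B(\x^T\y)=\int\chi(\w^T\x)\,\chi(\w^T\y)\,d\w,\qquad B(t)=\frac{\pi-\arccos t}{2\pi},
\end{equation}
because the two hemispheres meet in a lune of angle $\pi-\arccos(\x^T\y)$. The kernels of \cite{basri}, without bias and with a bias initialized at zero, are
\begin{equation}\label{eq:K}
K^\infty(t)=t\,B(t),\qquad \bar K^\infty(t)=\tfrac12\bigl(K^\infty(t)+B(t)\bigr).
\end{equation}

For a bounded Borel function $F$ on $[-1,1]$, write
\[
(F*u)(\w)=\int F(\w^T\x)\,u(\x)\,d\x .
\]
The linear model on $n$ training points is driven by the matrix $H^\infty_{jl}=K^\infty(\x_j^T\x_l)$. For independent uniform points and bounded $u$, the law of large numbers gives $\frac1n\sum_l K^\infty(\x^T\x_l)u(\x_l)\to (K^\infty*u)(\x)$ almost surely. In the limiting model, a gradient step of size $\eta$ therefore acts on the residual $u$ by
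\begin{equation}\label{eq:step}
u\mapsto u-\eta\,K^\infty*u,
\end{equation}
with $\bar K^\infty$ in place of $K^\infty$ when there is a bias. As in \cite{basri}, the eigenvalues to be computed are those of the two limiting convolutions.

\subsection{One Harmonic for Each Frequency}

A spherical harmonic of frequency $k$ is the restriction to $\Sp^d$ of a homogeneous harmonic polynomial of degree $k$. We allow complex coefficients. The harmonics span a dense subspace of $L^2(\Sp^d)$, so a convolution is determined by its action on them. We need only the qualitative part of the Funk--Hecke theorem, for which Appendix~\ref{app:fh} gives a proof in a few lines.

\begin{theorem}[Funk--Hecke, qualitative form]\label{thm:fh}
For every bounded Borel $F$ and every $k\ge0$ there is a number $\lambda_k(F)$ such that $F*Y=\lambda_k(F)\,Y$ for all spherical harmonics $Y$ of frequency $k$.
\end{theorem}

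Put $z(\x)=x_1+ix_2$. The polynomial $z^k$ is harmonic, and it equals $1$ at $\e_1=(1,0,\dots,0)^T$. Evaluating $F*z^k$ at $\e_1$ gives
\begin{equation}\label{eq:test}
\lambda_k(F)=\int F(x_1)\,z(\x)^k\,d\x .
\end{equation}

\section{Harmonic Analysis of the Kernels}

We want $a_k=\lambda_k(K^\infty)$ and $c_k=\lambda_k(\bar K^\infty)$. By \eqref{eq:K}, $c_k=\frac12(a_k+b_k)$, where $b_k=\lambda_k(B)$. We first express these numbers through the eigenvalues of a single unit,
\[
h_k=\lambda_k(\chi)=\int_{x_1>0}z(\x)^k\,d\x,\qquad
s_k=\lambda_k(\sigma)=\int_{x_1>0}x_1\,z(\x)^k\,d\x .
\]

\begin{theorem}\label{thm:unit}
For all $k\ge0$,
\[
b_k=h_k^2,\qquad a_k=s_k\bigl(k\,h_{k-1}+(1-k)\,s_k\bigr),
\]
where the term $k\,h_{k-1}$ is absent for $k=0$.
\end{theorem}

\begin{proof}
By \eqref{eq:B}, convolving with $B$ amounts to convolving twice with $\chi$, so $b_k=h_k^2$. By \eqref{eq:test}, and \eqref{eq:B} with $\y=\e_1$,
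\begin{equation}\label{eq:ak}
a_k=\int_{w_1>0}\left[\int\chi(\w^T\x)\,x_1\,z(\x)^k\,d\x\right]d\w .
\end{equation}
Theorem~\ref{thm:fh} and the homogeneity of $\sigma$ give, for every nonzero $\w\in\R^{d+1}$,
\[
\int\sigma(\w^T\x)\,z(\x)^k\,d\x=s_k\,\|\w\|^{1-k}z(\w)^k .
\]
Differentiate with respect to $w_1$. We may do so under the integral, since $\sigma$ is Lipschitz and $\w^T\x\ne0$ for almost every $\x$. The left side becomes the bracket in \eqref{eq:ak}. At $\|\w\|=1$ the right side becomes
\[
s_k\bigl(k\,z(\w)^{k-1}+(1-k)\,w_1z(\w)^k\bigr).
\]
Integrating over $w_1>0$ gives the claim.
\end{proof}

\subsection{Eigenvalues on the Circle}

On $\Sp^1$ we have $z=e^{i\theta}$, and $x_1>0$ means $|\theta|<\pi/2$. Marking this case by $\circ$, we have $h_0^\circ=\frac12$, $s_1^\circ=\frac14$, and otherwise
\begin{equation}\label{eq:circle}
\begin{aligned}
h_k^\circ&=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\cos k\theta\,d\theta=\frac{\sin(k\pi/2)}{\pi k},\\
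s_k^\circ&=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\cos\theta\cos k\theta\,d\theta=\frac{\cos(k\pi/2)}{\pi(1-k^2)}.
\end{aligned}
\end{equation}
In particular $h^\circ_{k-1}=(k+1)s_k^\circ$ for all $k\ge1$. On the circle, Theorem~\ref{thm:unit} therefore gives $a_k=(k^2+1)(s_k^\circ)^2$ and $b_k=(h_k^\circ)^2$.

\subsection{Eigenvalues in Every Dimension}

The dimension enters only through the moments
\begin{equation}\label{eq:rho}
\rho_j=\int|z(\x)|^j\,d\x=\frac{\Gamma\bigl(\frac{j+2}2\bigr)\,\Gamma\bigl(\frac{d+1}2\bigr)}{\Gamma\bigl(\frac{j+d+1}2\bigr)} .
\end{equation}
To verify this value, let $\g$ be a standard Gaussian vector in $\R^{d+1}$. Its length and direction are independent, so $\rho_j=\E\|(g_1,g_2)\|^j/\E\|\g\|^j$. The $j$th moment of the length of a standard Gaussian vector in $\R^n$ is $2^{j/2}\Gamma(\frac{j+n}2)/\Gamma(\frac n2)$, which gives \eqref{eq:rho}.

\begin{theorem}[Main theorem]\label{thm:main}
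Let $d\ge1$. Every spherical harmonic of frequency $k\ge0$ on $\Sp^d$ is an eigenfunction of $K^\infty$ with eigenvalue $a_k$, and of $\bar K^\infty$ with eigenvalue $c_k=\frac12(a_k+b_k)$, where
\[
a_k=\begin{cases}
\dfrac1{4(d+1)} & k=1,\\[2.2ex]
\dfrac{k^2+(d-1)k+1}{\pi^2(k^2-1)^2}\,\rho_{k+1}^2 & k\text{ even},\\[2.2ex]
0 & k\ge3\text{ odd},
\end{cases}
\qquad
b_k=\begin{cases}
\dfrac14 & k=0,\\[2.2ex]
\dfrac{\rho_k^2}{\pi^2k^2} & k\text{ odd},\\[2.2ex]
0 & k\ge2\text{ even}.
\end{cases}
\]
Thus $a_k$ vanishes exactly at the odd frequencies $k\ge3$, while $c_k>0$ for all $k$.
\end{theorem}

\begin{proof}
Write $z=|z|e^{i\theta}$, so that $x_1=|z|\cos\theta$. Rotations of the $(x_1,x_2)$-plane preserve the measure on $\Sp^d$, so $\theta$ is uniform and independent of $|z|$. Hence
\begin{equation}\label{eq:lift}
h_k=\rho_k\,h_k^\circ,\qquad s_k=\rho_{k+1}\,s_k^\circ .
\end{equation}
For $k\ge1$, \eqref{eq:rho} gives $(k+1)\rho_{k-1}=(k+d)\rho_{k+1}$, so the identity $h^\circ_{k-1}=(k+1)s_k^\circ$ becomes $h_{k-1}=(k+d)s_k$. Theorem~\ref{thm:unit} now reads, for all $k\ge0$,
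\begin{equation}\label{eq:factor}
a_k=\bigl(k^2+(d-1)k+1\bigr)s_k^2,\qquad b_k=h_k^2 .
\end{equation}
Substitute \eqref{eq:lift} and \eqref{eq:circle}, using $\rho_0=1$ for $b_0$ and $\rho_2=2/(d+1)$ for $a_1$.
\end{proof}

On $\Sp^1$ all $\rho_j$ equal $1$, and we recover the two tables of \cite{basri}. These list cosine coefficients, so their entries for $k\ge1$ are twice ours. For even $d$, Appendix~\ref{app:sums} matches Theorem~\ref{thm:main} with the sums printed there.

The representation theorem of \cite{basri} follows as well. If $Y$ has odd frequency $k\ge3$, then $\sigma*Y=s_kY=0$. So $Y$ is orthogonal to every unit $\sigma(\w^T\x)$, and hence to every bias-free network \eqref{eq:net}.

Finally we obtain the convergence times. Fix $d$ and let $k\to\infty$. Since $\Gamma(x+\alpha)/\Gamma(x)\sim x^\alpha$, we have $\rho_k\sim\Gamma(\frac{d+1}2)(2/k)^{(d-1)/2}$. Along both parities, therefore,
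\[
c_k\sim \frac{A_d}{k^{d+1}},\qquad A_d=\frac{2^{d-2}}{\pi^2}\,\Gamma\Bigl(\frac{d+1}2\Bigr)^2 .
\]
Let $0<\eta\le1$, and note that $c_k\le\sup|\bar K^\infty|=\frac12$. With bias, the step \eqref{eq:step} multiplies the frequency-$k$ part of the residual by $1-\eta c_k$. Reducing this part to a fixed fraction $\delta\in(0,1)$ of its initial size takes
\[
\left\lceil\frac{\log\delta}{\log(1-\eta c_k)}\right\rceil\sim\frac{\log(1/\delta)}{\eta A_d}\,k^{d+1}
\]
steps. Without bias, the even frequencies $k\ge2$ have $a_k=2c_k$ and obey the same power law, while the odd frequencies $k\ge3$ are never reduced. This gives the rate $k^2$ derived in \cite{basri} for $\Sp^1$ and the rate $k^3$ observed there for $\Sp^2$. The numerical estimate in \cite{basri} for higher dimensions is reported as roughly $k^d$; the exact exponent is the ambient dimension $d+1$.

\section{Discussion}

We have obtained both spectra from one derivative, two trigonometric integrals and the moments of a Gaussian length. Compared with \cite{bach,bm}, the proof does without the Gegenbauer form of the Funk--Hecke theorem, Rodrigues' formula and the three-term recurrence. It imports no previously computed coefficients.

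The same computation covers the training of both layers. The kernel of \cite{bm} is
\[
2K^\infty(\x^T\y)+2(d+1)\int\sigma(\w^T\x)\,\sigma(\w^T\y)\,d\w ,
\]
so by \eqref{eq:factor} its eigenvalues are $2\bigl(k^2+(d-1)k+d+2\bigr)s_k^2$. The method does rely on a single hidden layer with a homogeneous activation. It does not replace the asymptotic analysis of deep kernels in \cite{bb,hs}.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:fh}}\label{app:fh}

The earlier derivations cite the Funk--Hecke theorem. We prove the part we use, to show that it too needs no orthogonal polynomials. The argument adapts the usual proof of Hecke's identity \cite[Chapter~III]{stein}.

Let $Y$ be a homogeneous harmonic polynomial of degree $k$, let $\w\in\Sp^d$, and let $\g$ be a standard Gaussian vector in $\R^{d+1}$. Completing the square and then using the mean value property, we get for real $\tau$
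\[
\E\bigl[e^{\tau\w^T\g}\,Y(\g)\bigr]=e^{\tau^2/2}\,\E\,Y(\g+\tau\w)=e^{\tau^2/2}\tau^k\,Y(\w).
\]
Take the $j$th derivative at $\tau=0$ and divide by $\E\|\g\|^{j+k}$. This shows that $\int(\w^T\x)^jY(\x)\,d\x$ equals $Y(\w)$ times a constant depending only on $j$, $k$ and $d$. The choice $Y=z^k$, $\w=\e_1$ identifies the constant. Thus, for every polynomial $F$,
\[
\int F(\w^T\x)\,Y(\x)\,d\x=Y(\w)\int F(x_1)\,z(\x)^k\,d\x .
\]
For fixed $Y$ and $\w$, each side integrates $F$ against a finite complex measure on $[-1,1]$. By the Weierstrass approximation theorem the two measures coincide, so the identity holds for all bounded Borel $F$. \qed

\section{The binomial sums for even $d$}\label{app:sums}

This appendix translates Theorem~\ref{thm:main} into the notation of \cite{basri}. Nothing above depends on it. Let $d$ be even, put $p=k+\frac{d-2}2$, and set
\[
C_1=\frac{2\pi^{d/2}(-1)^k}{d\,2^k\,\Gamma(k+\frac d2)},\qquad
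C_2(q)=(-1)^q\binom pq\frac{(2q)!}{(2q-k)!}.
\]
The full Funk--Hecke formula states that
\[
\lambda_k(F)=\frac{|\Sp^{d-1}|}{|\Sp^d|}\,\frac{(-1)^k\,\Gamma(\frac d2)}{2^k\,\Gamma(k+\frac d2)}\int_{-1}^1F(t)\,\frac{d^k}{dt^k}(1-t^2)^p\,dt,
\]
where $|\cdot|$ denotes surface area. In \cite{basri} the first factor is replaced by $\pi^{d/2}/\Gamma(\frac d2+1)=|\Sp^{d-1}|/d$, which makes the whole prefactor $C_1$. The numbers called $a_k^d$ and $c_k^d$ there are therefore
\[
a_k^d=Na_k,\qquad c_k^d=Nc_k,\qquad N=|\Sp^d|/d .
\]

To put them in their printed form, let $\beta_n=\frac1\pi\int_0^\pi\cos^n\theta\,d\theta$. This is $2^{-n}\binom n{n/2}$ for even $n$ and $0$ for odd $n$. Integration by parts gives $\int_{-1}^1t^{n-1}B(t)\,dt=(1-\beta_n)/(2n)$ for $n\ge1$. Expanding $(1-t^2)^p$ then yields
\[
Na_k=C_1\sum_{q=\lceil k/2\rceil}^pC_2(q)\,\frac{1-\beta_{2q-k+2}}{2(2q-k+2)},\qquad
Nb_k=C_1\sum_{q=\lceil k/2\rceil}^pC_2(q)\,\frac{1-\beta_{2q-k+1}}{2(2q-k+1)} .
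\]
For $k\ge1$, the formulas of \cite{basri} are the first sum and the average of the two. They drop the first sum for odd $k\ge3$ and reverse the sign of the second for even $k\ge2$. In both cases the affected sum is zero by Theorem~\ref{thm:main}.

For $k=0$ we have $\rho_1=\pi\beta_d/2$ and $N=2C_1/(d\beta_d)$. Theorem~\ref{thm:main} gives $Na_0=C_1\beta_d/(2d)$, which is the printed value, and $Nb_0=C_1/(2d\beta_d)$. The latter appears in \cite{basri} as $C_1(I-\frac12I)$, where $I=\int_0^1(1-t^2)^{(d-2)/2}\,dt=1/(d\beta_d)$ is written first in closed form and then as a binomial sum.

For example, when $d=k=2$ the first sum is $\frac\pi8\bigl(-\frac12+\frac{15}{16}\bigr)=\frac{7\pi}{128}$. This agrees with $N=2\pi$ and the value $a_2=\frac7{256}$ from Theorem~\ref{thm:main}.

\end{document}
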